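# The Price of Having No Fully Observed Units: Lower Bounds for Imputation-Powered Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many datasets contain no unit whose covariates are all recorded. Duan and Pelger (2026) estimate additive moments from such data at the rate $\sqrt{N_*}$, where $N_*$ is the smallest number of units that observe a component of the moment. We determine how far this can be improved under exogenous missingness. Our target is the mean of a bounded additive function of $L$ covariates, and our criterion is mean squared error in the worst case over the function and the distribution. First, for arbitrary patterns and sample sizes, a finite convex program gives this risk up to a factor $O(L^3)$. Within that factor, it is attained by a weighted estimator that imputes constants. Up to factors polynomial in $m$, the largest risk with $m$ patterns is $\min(1,4^m/N_*)$. Second, for components of fixed order $k\ge2$, the largest risk over designs is $\min(1,L^{k-1}/N_*)$ up to a factor $L^{o(1)}$. An explicit polynomial in binary covariates attains it. Third, when no pattern contains another, the corresponding lower bounds on uniformly valid confidence intervals persist in examples where auxiliary variables impute every covariate exactly.

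**Keywords:** Missing Data, Imputation, Minimax Lower Bounds, Inclusion–Exclusion, Marginal Problem

## 1 Introduction

Empirical researchers often combine sources that record different covariates, so that no unit is fully observed. A moment can still be estimated if it is a sum of components, each of which involves only covariates that some units observe together. Duan and Pelger (2026, Section 6) use this idea to extend imputation-powered inference. They impute missing values and debias each component on the units that observe it. With the number of covariates and patterns held fixed, their rate is $\sqrt{N_*}$, where $N_*$ is the size of the smallest debiasing set.

This rate invites the comparison with a complete sample of size $N_*$, which estimates any moment bounded by one with mean squared error at most $1/N_*$. The difficulty is that a bounded moment can have large components that cancel. The cancellation is exact within a unit, but it is lost when the components are averaged over different units. One could hope to restore it with a better decomposition, better weights, or a better imputer.

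In this paper, we determine how much of the loss is unavoidable. We assume exogenous missingness and study bounded scalar moments, in the worst case over the moment and the distribution. The lower bounds cover all estimators, including those designed for the particular moment.

Our first result treats every collection of patterns and sample sizes. Up to a factor $O(L^3)$, the risk is the value of a convex program, truncated at one. For the class of all identified bounded moments, the inclusion–exclusion coefficients of the patterns determine this value up to a further factor $m^2$, where $m$ is the number of patterns. The loss relative to $1/N_*$ can be $4^m$ up to polynomial factors, and the base 4 is exact. This loss occurs when every unit lacks just one covariate.

Our second result concerns components that involve at most $k$ covariates, for fixed $k\ge2$. The worst-case effective sample size is $N_*/L^{k-1-o(1)}$. Thus a quadratic moment can already cost a factor of almost $L$. This cost depends on how the patterns overlap: a balanced design with the same $N_*$ loses at most a factor $8\cdot4^k$.

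Our third result shows that accurate imputation need not remove these losses. If no pattern contains another, each hard example can be extended so that known imputation functions recover all covariates exactly, while uniformly valid confidence intervals obey the same lower bound.

Section 2 gives a simple example, and Section 3 introduces the model and the estimator. Sections 4, 5 and 6 present the three results. Section 7 concludes. All proofs are in the Appendix.

### 1.1 Related Literature

Our work relates to three streams of literature. The first is inference with imputed data. Zhao and Candès (2025) and Duan and Pelger (2026) extend prediction-powered inference (Angelopoulos et al., 2023) to several observation patterns. Our class of moments and the quantity $N_*$ come from the latter paper. The closest lower bound is that of Berrett (2024). He characterizes the local asymptotic risk for a given functional and distribution when incomplete samples supplement a complete one. Our bounds hold in finite samples, need no complete sample, and evaluate the worst case as a function of the patterns.

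The second stream derives minimax rates in particular models. Examples are linear regression (Risebrow and Berrett, 2026), logistic regression (Ray Choudhury et al., 2026), and population recovery (Polyanskiy, Suresh, and Wu, 2017). The last paper also bounds the risk for a given linear functional by a linear program over the sample space. Our program involves neither the functional nor the sample space. To our knowledge, this characterization and the rates $4^m$ and $L^{k-1}$ are new.

The third stream supplies our tools.

- Vorob'ev (1962) and Beeri et al. (1983) characterize when locally consistent data extend globally. Gladkov, Kolesnikov, and Zimin (2020) study signed extensions and sums of functions of few variables.
- Lemma A.1 borrows the idea of locally acyclic covers from Otto (2012), and the idea of removing cycles through extra labels from Hubička, Konečný, and Nešetřil (2022). We make the labels random so that they carry no information, and we average over the stages of the construction.
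- Theorem 2 uses the inequality and the extremal forms of Bohnenblust and Hille (1931). The new ingredient is the design that makes these forms hard to estimate.
- We also use anchored decompositions (Kuo et al., 2010) and additive secret sharing (Benaloh and Leichter, 1988).

## 2 Illustrative Example

Suppose that $L\ge3$ covariates take values in $\{1,\dots,L-1\}$, and that pattern $j$ lacks only covariate $j$. Let $n_a(x)$ be the number of covariates equal to $a$, and define

$$
h(x)=3^{-L/2}\prod_{a=1}^{L-1}\bigl(1-2n_a(x)\bigr)
=3^{-L/2}\sum_{T\subseteq[L]}(-2)^{|T|}\,\mathbf 1\{x_l,\ l\in T,\text{ are distinct}\}. \tag{1}
$$

Since $|2n-1|\le3^{n/2}$ for all integers $n\ge0$, we have $|h|\le1$. The term $T=[L]$ vanishes by the pigeonhole principle. Hence $h$ is a sum of observable components, but these cannot all be small.

**Proposition 1.** *If $h(x)=\sum_j\phi_j(x)$ for all $x$, where $\phi_j$ does not depend on $x_j$, then*

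$$
\sum_j(\max\phi_j-\min\phi_j)\ \ge\ (2^L-1)\,3^{-L/2}-1 .
$$

For any fixed decomposition, the component-wise average therefore has exponentially large variance under some distribution. This leaves open whether other estimators do better and whether other moments are harder. Our general theory answers both questions in the worst case.

## 3 Main Model and Estimation

### 3.1 Problem Setup

The vector $X=(X_1,\dots,X_L)$ has an unknown law $P$ on a product space. An outcome can be included as one of its coordinates. A *design* consists of patterns $B_1,\dots,B_m\subseteq[L]$ and sample sizes $N_1,\dots,N_m\ge1$. The $N_j$ units in subset $S_j$ reveal only $X_{B_j}$. All units are independent draws from $P$, so missingness is exogenous.

Let $\mathcal K$ be a nonempty family of nonempty subsets of $[L]$ that is closed under taking nonempty subsets. Define

$$
N_T=\sum_{j:\,T\subseteq B_j}N_j,\qquad N_*=\min_{T\in\mathcal K}N_T,
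$$

and assume $N_*\ge1$. Let $\mathcal G(\mathcal K)$ contain all measurable functions $h$, on any product space, such that $|h|\le1$ everywhere and $h$ is a sum of functions of the subvectors $x_T$, $T\in\mathcal K$.

The target $\theta(P)=\mathbb E_P[h(X)]$ corresponds to the moment function $g(x;\theta)=h(x)-\theta$. We study

$$
R(h)=\inf_{\hat\theta}\sup_P\mathbb E_P\bigl[(\hat\theta-\theta(P))^2\bigr],
\qquad
\mathcal R=\sup_{h\in\mathcal G(\mathcal K)}R(h).
$$

The estimator may depend on $h$. With $N_*$ fully observed units, the risk would be at most $1/N_*$.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A *hard pair with gap $s$* consists of laws $P_0,P_1$ on a finite product space such that

$$
|\theta(P_1)-\theta(P_0)|\ge s,\qquad \sum_jN_j\,H^2(P_{0,j},P_{1,j})\le\tfrac14,
$$

where the subscript $j$ denotes the marginal on $B_j$. The two laws of the dataset are then within total variation distance $1/2$. Le Cam's two-point bound gives $R(h)\ge s^2/16$ (Tsybakov, 2009, Chapter 2).

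### 3.2 Weighted Constant Imputation

Fix any point $x^\circ$. Let $x^{(R)}$ keep the coordinates of $x$ in $R$ and impute the others by those of $x^\circ$. The anchored components of $h$ are

$$
h_T(x)=\sum_{R\subseteq T}(-1)^{|T\setminus R|}\,h(x^{(R)}).
$$

Each $h_T$ depends only on $x_T$. If $T$ is nonempty and $T\notin\mathcal K$, then $h_T=0$, because every summand of $h$ ignores some coordinate in $T$. Möbius inversion gives

$$
h(x^{(R)})=h(x^\circ)+\sum_{T\in\mathcal K,\,T\subseteq R}h_T(x)\qquad\text{for all }R\subseteq[L]. \tag{2}
$$

Call weights $w_j\in\mathbb R^{\mathcal K}$ *feasible* if $w_{jT}=0$ whenever $T\not\subseteq B_j$, and $\sum_jw_{jT}=1$ for every $T\in\mathcal K$. Feasible weights give the unbiased estimator

$$
\hat\theta^{w}=h(x^\circ)+\sum_{j=1}^m\frac1{N_j}\sum_{i\in S_j}\sum_{T\in\mathcal K}w_{jT}\,h_T(X_i). \tag{3}
$$

The choice $w_{jT}=N_j/N_T$ for $T\subseteq B_j$ averages each component over its debiasing set. This is the component-wise estimator of Duan and Pelger with $\lambda=0$, applied to the decomposition (2).

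For $z\in\mathbb R^{\mathcal K}$, write $z(R)=\sum_{T\subseteq R}z_T$, and define the norm $\|z\|=\max_{R\subseteq[L]}|z(R)|$. The optimal weights solve

$$
V=\min_{w\text{ feasible}}\ \max_{\|z\|\le1}\ \sum_{j=1}^m\frac{(w_j^\top z)^2}{N_j}. \tag{4}
$$

This convex program depends only on $\mathcal K$ and the design.

## 4 Theoretical Results

Throughout, $c>0$ denotes a universal constant whose value may change.

### 4.1 Minimax Theory

**Theorem 1 (Minimax risk).** *For every design and every $\mathcal K$ with $N_*\ge1$,*

$$
\frac{c}{L^3}\min(1,V)\ \le\ \mathcal R\ \le\ \min(1,4V).
$$

*With the weights from (4), the estimator (3) has mean squared error at most $4V$ for every $h\in\mathcal G(\mathcal K)$ and every $P$. Conversely, some $h\in\mathcal G(\mathcal K)$ has a hard pair with gap $\min(1,\sqrt V)/(150L^{3/2})$.*

The ratio between the two bounds does not depend on the number of patterns or on their sample sizes. After clipping to $[-1,1]$, the estimator (3) is therefore worst-case optimal over $\mathcal G(\mathcal K)$ up to a factor $O(L^3)$, although it learns neither an imputation model nor its weights from the data.

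The main obstacle in the proof is that $h$ must be bounded on the entire product space. This includes points that mix coordinates from different parts of the support, where the components have no reason to cancel. Lemma A.1 forces them to cancel at the cost of a factor $2L$.

### 4.2 Explicit Rates

Call $\mathcal K$ *saturated* if it consists of all nonempty subsets of the patterns. In this case $\mathcal G(\mathcal K)$ contains every function bounded by one whose mean is identified for all $P$. Indeed, suppose that $h_T(x)\ne0$ for a set $T$ that lies in no pattern. Draw $R$ uniformly from the even subsets of $T$, or from the odd ones. The two laws of $x^{(R)}$ have the same observed marginals and different means of $h$.

Define the inclusion–exclusion coefficients and their weighted total by

$$
c_R=\sum_{\emptyset\ne J\subseteq[m]:\ \bigcap_{j\in J}B_j=R}(-1)^{|J|+1},
\qquad
\rho=\sum_{R\in\mathcal K}\frac{|c_R|}{\sqrt{N_R}}.
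$$

**Proposition 2 (Inclusion–exclusion).** *If $\mathcal K$ is saturated, then $\rho/m\le\sqrt V\le\rho$.*

For balanced designs we can evaluate $V$ more precisely, even when $m$ is exponential in $L$.

**Proposition 3 (Balanced designs).** *Let $1\le k<L$. Suppose that the patterns are all $k$-subsets of $[L]$, each with $n$ units, and that $\mathcal K$ is saturated. Then $N_*=n$ and*

$$
(2^k-1)^2\Bigl(1-\frac kL\Bigr)^2\ \le\ nV\ \le\ 2\cdot4^k .
$$

*The weights $w_{jT}=N_j/N_T$ achieve the upper bound.*

**Corollary 1 (Number of patterns).** *Every design with $m$ patterns satisfies $\mathcal R\le m\,4^{m+1}/N_*$ for every $\mathcal K$. If $L=m\ge2$, $B_j=[L]\setminus\{j\}$, the sample sizes are equal, and $\mathcal K$ is saturated, then*

$$
\mathcal R\ \ge\ c\,m^{-5}\min\bigl(1,\,4^m/N_*\bigr).
$$

In this worst case, one fully observed unit is worth $4^{L-O(\log L)}$ units that each lack a single covariate. Superpolynomial losses also arise for typical designs.

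**Corollary 2 (Random patterns).** *Fix $\pi\in(0,1)$. Draw $m=L$ patterns by including each covariate in each pattern independently with probability $\pi$. Give the patterns equal sample sizes, and let $\mathcal K$ be saturated. There is $c_\pi>0$ such that $N_*V\ge L^{c_\pi\log L}$ with probability tending to one as $L\to\infty$.*

## 5 Moments of Fixed Order

The hard moments in Theorem 1 use covariates with very many levels, and the factor $L^3$ hides polynomial losses. We now determine the polynomial loss for components of fixed order, using an explicit example.

**Theorem 2 (Fixed order).** *Fix $k\ge2$, and let $\mathcal K$ consist of all nonempty sets of at most $k$ covariates. There is a constant $C_k$ with the following properties.*

1. *Every design satisfies $\mathcal R\le\min(1,\,C_kL^{k-1}/N_*)$.*
2. *For every $L\ge512k$, there are a multilinear polynomial $h:\{\pm1\}^L\to[-1,1]$ of degree $k$ and a collection of patterns, none containing another, such that the following holds for all $n\ge1$. With $n$ units per pattern, $N_*=n$, and $h$ has a hard pair whose gap satisfies*

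$$
R(h)\ \ge\ \frac{s^2}{16}\ \ge\ e^{-C_k\sqrt{\log L}}\,\min\Bigl(1,\frac{L^{k-1}}{N_*}\Bigr).
$$

The upper bound uses the weights $N_j/N_T$. As a guarantee stated in terms of $N_*$, $L$ and $k$, plain averaging of the anchored components can therefore be improved by at most a factor $L^{o(1)}$.

Proposition 3 and Theorem 1 give risk at most $8\cdot4^k/N_*$ for the same class of moments under a balanced design. Two designs with the same $N_*$ can thus differ in risk by a factor $L^{k-1-o(1)}$. In the hard design, most components are observed only in a few large patterns, so their sampling errors move together.

## 6 Inference with Perfect Imputation

Duan and Pelger remark that their estimator (13) recovers the full-data moment when imputation is perfect. That calculation applies the imputer of one pattern to debiasing units from other patterns. It therefore requires those units to observe the imputer's inputs. Fully observed units always do, but partially observed units may not. The next result shows that no other procedure can deliver such a guarantee in general.

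**Theorem 3 (Perfect imputation).** *Suppose that no pattern contains another, and let $(P_0,P_1)$ be a hard pair with gap $s$. One can attach to each $X_l$ a finite-valued auxiliary variable $U_l$, observed exactly when $X_l$ is, and find known functions $f^j$ and a law $\tilde P_0$ of $(X,U)$ such that:*

1. *Under $\tilde P_0$, we have $X\sim P_0$ and $f^j(X_{B_j},U_{B_j})=X$ almost surely for every $j$.*
2. *Every confidence interval with coverage at least $95\%$ under all laws of $(X,U)$ has expected length at least $0.4\,s$ under $\tilde P_0$.*

Consider the design of Theorem 2 with $N_*\ge L^{k-1}$. Every covariate is imputed without error, yet a valid interval has expected length at least $L^{(k-1)/2-o(1)}/\sqrt{N_*}$. With full data, length $O((\sum_jN_j)^{-1/2})$ would suffice. The imputations do not help because the data cannot certify that they are correct.

## 7 Conclusion

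Without fully observed units, the smallest debiasing set gives a convergence rate but can greatly overstate the effective sample size. For bounded additive moments under exogenous missingness, the worst-case loss is $4^m$ up to polynomial factors with $m$ patterns, and $L^{k-1-o(1)}$ for fixed order $k$. Weighted constant imputation matches both bounds.

These are worst-case statements. They do not imply that a particular regression coefficient is hard to estimate, or that imputation is useless at a particular distribution. We have not determined the best polynomial factor in Theorem 1 or the exact subpolynomial factor in Theorem 2.

## References

Angelopoulos, A. N., S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic (2023): "Prediction-powered inference," arXiv:2301.09633.

Beeri, C., R. Fagin, D. Maier, and M. Yannakakis (1983): "On the desirability of acyclic database schemes," *Journal of the ACM*, 30.

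Benaloh, J., and J. Leichter (1988): "Generalized secret sharing and monotone functions," *CRYPTO '88*.

Berrett, T. B. (2024): "Efficient estimation with incomplete data via generalised ANOVA decompositions," arXiv:2409.05729.

Bohnenblust, H. F., and E. Hille (1931): "On the absolute convergence of Dirichlet series," *Annals of Mathematics*, 32.

Defant, A., M. Mastyło, and A. Pérez (2019): "On the Fourier spectrum of functions on Boolean cubes," *Mathematische Annalen*, 374.

Dirac, G. A. (1961): "On rigid circuit graphs," *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 25.

Duan, J., and M. Pelger (2026): "Imputation-powered inference for missing covariates," working paper, March draft.

Gladkov, N. A., A. V. Kolesnikov, and A. P. Zimin (2020): "The multistochastic Monge–Kantorovich problem," arXiv:2008.07926.

Godsil, C., and K. Meagher (2016): *Erdős–Ko–Rado Theorems: Algebraic Approaches*. Cambridge University Press.

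Hubička, J., M. Konečný, and J. Nešetřil (2022): "All those EPPA classes," *Transactions of the American Mathematical Society*, 375.

Kuo, F. Y., I. H. Sloan, G. W. Wasilkowski, and H. Woźniakowski (2010): "On decompositions of multivariate functions," *Mathematics of Computation*, 79.

Otto, M. (2012): "Highly acyclic groups, hypergraph covers, and the guarded fragment," *Journal of the ACM*, 59.

Polyanskiy, Y., A. T. Suresh, and Y. Wu (2017): "Sample complexity of population recovery," arXiv:1702.05574.

Ray Choudhury, J., K. A. Verchand, R. J. Samworth, and A. Pananjady (2026): "Assumption-lean logistic regression with missing covariates," arXiv:2610.07292.

Risebrow, B. M., and T. B. Berrett (2026): "Semi-supervised linear regression with missing covariates," arXiv:2602.13729.

Sion, M. (1958): "On general minimax theorems," *Pacific Journal of Mathematics*, 8.

Tsybakov, A. B. (2009): *Introduction to Nonparametric Estimation*. Springer.

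Vorob'ev, N. N. (1962): "Consistent families of measures and their extensions," *Theory of Probability and Its Applications*, 7.

Zhao, S., and E. Candès (2025): "Imputation-powered inference," arXiv:2509.13778.

## Appendix

To *share* a finite-valued quantity among a nonempty set $T$ of coordinates, encode it in a finite cyclic group. Then give the coordinates in $T$ group elements that are uniformly distributed subject to summing to the code. All the shares together determine the quantity. Any proper subset of them is uniform and independent of it.

### A.1 Proof of Proposition 1

For $T\subsetneq[L]$, let $\pi_T$ be the uniform law on assignments of distinct values to the coordinates in $T$. These laws are consistent under marginalization. Expand each $\phi_j$ in its anchored components, including $T=\emptyset$. Since $(\phi_j)_T=0$ for $j\in T$ and $\sum_j(\phi_j)_T=h_T$,

$$
\sum_j\mathbb E_{\pi_{[L]\setminus\{j\}}}[\phi_j]=\sum_{T\subsetneq[L]}\mathbb E_{\pi_T}[h_T].
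$$

The left side is therefore the same for all decompositions. Evaluating it on (1) gives $3^{-L/2}\bigl((-1)^L-(-2)^L\bigr)$. It differs from $\sum_j\phi_j(x^\circ)=h(x^\circ)\in[-1,1]$ by at most $\sum_j(\max\phi_j-\min\phi_j)$. ∎

### A.2 Proof of Theorem 1

For the upper bound, put $Z=(h_T(X))_{T\in\mathcal K}$. Equation (2) gives $\|Z\|\le2$. Hence the variance of (3) is at most $\mathbb E\sum_j(w_j^\top Z)^2/N_j\le4V$. The estimator $0$ has risk at most one.

For the lower bound, we first show that any finite set of vectors in $\mathbb R^{\mathcal K}$ can be realized by a bounded additive moment. We then construct two distributions of such vectors that are hard to distinguish.

**Lemma A.1.** *Let $M>0$, and let $\mathcal Z\subset\mathbb R^{\mathcal K}$ be finite with $\|z\|\le M$ for all $z\in\mathcal Z$. There are a finite product space, a function $h\in\mathcal G(\mathcal K)$ on it, and laws $(Q_z)_{z\in\mathcal Z}$ such that:*

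*(i) under $Q_z$, $h(X)=z([L])/(2LM)$ almost surely;*

*(ii) for every $B\subseteq[L]$, the law of $X_B$ under $Q_z$ depends only on $(z_T)_{T\subseteq B}$.*

*Proof.* **Step 1: Labels with no global extension.** Let $F$ be a family of subsets of $[L]$ that contains $\emptyset$ and is closed under subsets. Its singletons and pairs form a graph. Call $F$ *acyclic* if this graph is chordal and $F$ contains all its cliques.

Suppose $F$ is not acyclic. We claim that there are laws $\pi_R$, $R\in F$, of labels $(\xi_l)_{l\in R}\in[L]^R$ with two properties. They are consistent under marginalization, and no labeling $\xi\in[L]^L$ satisfies $\xi_R\in\operatorname{supp}\pi_R$ for all $R\in F$. There are two cases.

- Some clique is not in $F$. Take a minimal such clique $C$, so that $|C|\ge3$ and no member of $F$ contains $C$. Give the coordinates in $R\cap C$ uniformly random distinct labels from $\{1,\dots,|C|-1\}$. A global labeling would need $|C|$ distinct labels.
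- The graph has a chordless cycle $C$ of length at least four. Each $R\in F$ meets $C$ in at most a vertex or an edge. Use uniform labels in $\{1,2\}$ that differ across one fixed edge and agree across every other edge. No global labeling does this.

In both cases, coordinates outside $C$ receive the label 1.

**Step 2: Construction in stages.** At stage 0, share $z_T$ among $T$, independently for each $T\in\mathcal K$. Let $X_l^0$ collect the shares given to coordinate $l$. Then (ii) holds for $X^0$, and there are decoding functions with $\zeta_T(X^0_T)=z_T$. Extend them arbitrarily to all arguments.

Suppose that $X^t$ has been defined on a finite product space $\mathcal X^t$. Let $\Omega^t$ be the union of its supports over $z\in\mathcal Z$. For every $y\in\mathcal X^t$, define

$$
F^t(y)=\{R\subseteq[L]:\ y_R=\omega_R\text{ for some }\omega\in\Omega^t\}.
$$

For each $y$ such that $F^t(y)$ is not acyclic, fix laws $\pi^y_R$ from Step 1. The set $R=\{l:X^t_l=y_l\}$ belongs to $F^t(y)$. Draw $(\xi^y_l)_{l\in R}\sim\pi^y_R$, and put $\xi_l^y=1$ for $l\notin R$. Do this independently over $y$ given $X^t$, and set

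$$
X_l^{t+1}=\bigl(X_l^t,\ (\xi^y_l)_y\bigr).
$$

By consistency, the conditional law of $X_B^{t+1}$ given $X^t$ depends only on $X^t_B$, and not on $z$. Hence (ii) holds at every stage. Stop at stage $\tau=6^L$, and let $Q_z$ be the law of $X^\tau$.

**Step 3: Few stages fail to be acyclic.** Take any $x\in\mathcal X^\tau$, not necessarily in the support. Let $x^t$ be its stage-$t$ part, and write $F_t=F^t(x^t)$. Clearly $F_{t+1}\subseteq F_t$.

Suppose that $t<\tau$ and $F_t$ is not acyclic, and put $y=x^t$. If $R\in F_{t+1}$, then $x^{t+1}$ agrees on $R$ with a point of $\Omega^{t+1}$, whose stage-$t$ part agrees with $y$ on $R$. The labels $\xi^y_R$ carried by $x^{t+1}$ therefore lie in $\operatorname{supp}\pi^y_R$. By Step 1, this cannot hold for all $R\in F_t$. Thus $F_{t+1}\subsetneq F_t$. It follows that at most $2^L$ of the families $F_0,\dots,F_{\tau-1}$ are not acyclic.

**Step 4: The moment function.** Define

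$$
h^t(x)=\sum_{T\in\mathcal K}\mathbf 1\{T\in F^t(x^t)\}\,\zeta_T(x^0_T),
\qquad
h=\frac1{2LM\tau}\sum_{t=0}^{\tau-1}h^t .
$$

The term indexed by $T$ depends only on $x_T$. On the support of $Q_z$ all the indicators equal one, which proves (i). It remains to bound $h$.

Fix $x$, and put $\sigma(R)=\sum_{T\in\mathcal K,\,T\subseteq R}\zeta_T(x_T^0)$. If $R\in F_t$, then $\sigma(R)=z(R)$ for some $z\in\mathcal Z$, so $|\sigma(R)|\le M$. Möbius inversion gives $|\zeta_T|\le2^{|T|}M$ for $T\in F_t\cap\mathcal K$. Hence $|h^t(x)|\le3^LM$ at every stage.

Now suppose $F_t$ is acyclic. The vertices of a chordal graph can be ordered so that the earlier neighbors $E_v$ of each vertex $v$ form a clique (Dirac, 1961). Grouping the cliques by their last vertex gives

$$
h^t(x)=\sum_v\bigl[\sigma(E_v\cup\{v\})-\sigma(E_v)\bigr].
$$

The first vertex has $E_v=\emptyset$, so $|h^t(x)|\le(2L-1)M$. By Step 3,

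$$
\frac1\tau\sum_{t<\tau}|h^t(x)|\le(2L-1)M+\frac{2^L3^LM}{6^L}=2LM .
$$

Therefore $|h|\le1$. ∎

*Proof of the lower bound.* We construct a location family in $\mathbb R^{\mathcal K}$ and apply Lemma A.1.

**A least favorable covariance.** Let $\mathcal C$ be the convex hull of $\{zz^\top:\|z\|\le1\}$, which is compact. The function $\Phi(w,\Sigma)=\sum_jw_j^\top\Sigma w_j/N_j$ is convex in $w$ and linear in $\Sigma$. The minimax theorem (Sion, 1958) gives $V=\max_{\Sigma\in\mathcal C}\inf_w\Phi(w,\Sigma)$. Averaging a maximizer with a positive definite element of $\mathcal C$ yields a positive definite $\Sigma\in\mathcal C$ with

$$
v:=\min_w\Phi(w,\Sigma)\in[V/2,\,V].
$$

Below, a subscript $j$ restricts a vector or matrix to the indices $T\subseteq B_j$. Patterns with no such index can be ignored. At the minimizing $w$, the Lagrange conditions provide a vector $\delta\in\mathbb R^{\mathcal K}$ with $\Sigma_jw_j/N_j=\sqrt v\,\delta_j$ for all $j$. Therefore

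$$
\sum_jN_j\,\delta_j^\top\Sigma_j^{-1}\delta_j=1,
\qquad
\delta([L])=\sum_jw_j^\top\delta_j=\sqrt v. \tag{A.1}
$$

We also have $\|\delta\|\le\sqrt V$. To see this, let $w^*$ solve (4), and let $\Pi_R$ set the entries with $T\not\subseteq R$ to zero. Since $\|\Pi_Rz\|\le\|z\|$, we have $\Pi_R\Sigma\Pi_R\in\mathcal C$. The Cauchy–Schwarz inequality and (A.1) give

$$
|\delta(R)|=\Bigl|\sum_j(\Pi_Rw_j^*)^\top\delta\Bigr|\le\Phi(w^*,\Pi_R\Sigma\Pi_R)^{1/2}\le\sqrt V .
$$

**A bounded location family.** Let $G\sim\mathcal N(0,\Sigma)$ have density $\varphi$. Each $G(R)$ has variance at most one. A union bound gives $\mathbb P(\|G\|\le3\sqrt L)\ge1/2$, and Cauchy–Schwarz gives $\|\eta\|^2\le\eta^\top\Sigma^{-1}\eta$ for every $\eta$. Define

$$
\chi(z)=\min\{1,\ (3\sqrt L+1-\|z\|)_+\},
\qquad
\psi=\frac{\chi\sqrt\varphi}{(\mathbb E[\chi(G)^2])^{1/2}},
$$

and let $Z$ have density $\psi^2$. The function $\psi$ is Lipschitz with compact support. Moreover, $|\partial_\eta\chi|\le\|\eta\|$, $\partial_\eta\sqrt\varphi=-\frac12\eta^\top\Sigma^{-1}z\sqrt\varphi$, and $\mathbb E[\chi(G)^2]\ge1/2$. Hence

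$$
H^2(Z,Z+\eta)\le\int(\partial_\eta\psi)^2\le2\bigl(1+\tfrac12\bigr)^2\,\eta^\top\Sigma^{-1}\eta .
$$

Put $\epsilon=\frac15\min(1,V^{-1/2})$. Among vectors with $\eta_j=\epsilon\delta_j$, the minimum of $\eta^\top\Sigma^{-1}\eta$ is $\epsilon^2\delta_j^\top\Sigma_j^{-1}\delta_j$. Marginalization does not increase $H^2$, so (A.1) yields

$$
\sum_jN_j\,H^2(Z_j,\ Z_j+\epsilon\delta_j)\le\tfrac92\epsilon^2\le\tfrac14. \tag{A.2}
$$

**The hard pair.** Round the coordinates of $Z$ and $Z+\epsilon\delta$ to a common grid, so fine that the rounding error has norm at most $\epsilon\sqrt v/4\le1/20$. The rounded vectors take values in a finite set $\mathcal Z$, and their norms are at most $3\sqrt L+1+\frac15+\frac1{20}\le5\sqrt L$.

Apply Lemma A.1 with $M=5\sqrt L$. Let $P_0$ and $P_1$ be the mixtures of $Q_z$ over the two rounded laws. By (ii), the marginals $P_{0,j}$ and $P_{1,j}$ arise from $Z_j$ and $Z_j+\epsilon\delta_j$ through the same Markov kernel, so they inherit (A.2). By (i),

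$$
\theta(P_1)-\theta(P_0)\ge\frac{\epsilon\sqrt v/2}{10L^{3/2}}\ge\frac{\min(1,\sqrt V)}{150L^{3/2}} .
$$

This is the required hard pair. ∎

### A.3 Proof of Proposition 2

The values $z(R)$, $R\in\mathcal K$, form a coordinate system on $\mathbb R^{\mathcal K}$. Inclusion–exclusion gives $z([L])=\sum_Rc_Rz(R)$. Write

$$
w_j^\top z=\sum_{\emptyset\ne R\subseteq B_j}\beta_{jR}\,z(R).
$$

Feasibility is then equivalent to $\sum_j\beta_{jR}=c_R$ for all $R\in\mathcal K$. Taking $\beta_{jR}=c_RN_j/N_R$ and applying Minkowski's inequality gives $\sqrt V\le\rho$.

Conversely, take optimal weights and fix $j$. There is a vector $z$ supported on the subsets of $B_j$ with $z(R)=\operatorname{sign}\beta_{jR}$ for all nonempty $R\subseteq B_j$. It satisfies $z(R)=z(R\cap B_j)$ for every $R$, so $\|z\|\le1$. Therefore

$$
\sum_R|\beta_{jR}|\le\sqrt{N_jV}. \tag{A.3}
$$

Since $N_R\ge N_j$ for $R\subseteq B_j$, we obtain $\rho\le\sum_j\sum_R|\beta_{jR}|/\sqrt{N_j}\le m\sqrt V$. ∎

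### A.4 Proof of Proposition 3

**Lower bound.** Inverting the identity $\sum_{R\supseteq T}c_R=1$ for $T\in\mathcal K$ gives, with $r=|R|$,

$$
c_R=\sum_{i=0}^{k-r}(-1)^i\binom{L-r}{i}=(-1)^{k-r}\binom{L-r-1}{k-r}.
$$

Summing (A.3) over the patterns yields

$$
\binom Lk\sqrt{nV}\ \ge\ \sum_{R\in\mathcal K}|c_R|=\binom Lk\sum_{r=1}^k\binom kr\frac{L-k}{L-r}\ \ge\ \binom Lk(2^k-1)\Bigl(1-\frac kL\Bigr).
$$

**Upper bound.** Let $\|z\|\le1$ and put $z_\emptyset=0$. The function $R\mapsto z(R)$ has a Fourier expansion

$$
z(R)=\sum_{|E|\le k}\hat z_E\prod_{l\in E}(2\cdot\mathbf 1\{l\in R\}-1),
$$

in which

$$
\sum_E\hat z_E^2\le1,\qquad z_T=\sum_{E\supseteq T}2^{|T|}(-1)^{|E\setminus T|}\hat z_E. \tag{A.4}
$$

For a $k$-set $B$, define $\phi_B=\sum_{T\subseteq B}z_T\big/\binom{L-|T|}{k-|T|}$. We must show $\sum_B\phi_B^2\le2\cdot4^k$.

Let $W_{et}$ be the inclusion matrix with rows indexed by $e$-sets and columns by $t$-sets. Let $\hat z^{(e)}$ collect the coefficients with $|E|=e$. Using $W_{ke}W_{et}=\binom{k-t}{e-t}W_{kt}$, we obtain $\phi=\sum_{e=0}^kD_eM_e\hat z^{(e)}$, where

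$$
D_e=\frac{W_{ke}}{\binom{L-e}{k-e}},
\qquad
M_e=\sum_{t=0}^e2^t(-1)^{e-t}\frac{W_{et}W_{et}^\top}{\binom{L-t}{e-t}} .
$$

We use the spectral decomposition of the Johnson scheme (Godsil and Meagher, 2016, Chapter 6). The functions on $e$-sets split into orthogonal subspaces indexed by $0\le s\le\min(e,L-e)$. On subspace $s$, the matrices $W_{et}W_{et}^\top$ and $W_{ke}^\top W_{ke}$ act as the scalars

$$
\binom{e-s}{e-t}\binom{L-t-s}{e-t}
\qquad\text{and}\qquad
\binom{k-s}{k-e}\binom{L-e-s}{k-e}.
$$

Put $a=k-e$, $b=L-k$ and $d=k-s$. On subspace $s$, the matrix $D_e^\top D_e$ vanishes if $s>b$. Otherwise its eigenvalue is at most $\kappa=\binom da\big/\binom{a+b}a$. The eigenvalue of $M_e$ is

$$
\sum_i2^{e-i}(-1)^i\binom{e-s}{i}\frac{(a+b-s+1)_i}{(a+b+1)_i}
=2^s\,\mathbb E\bigl[(1+\gamma)^{d-a}\bigr].
$$

Here $(\cdot)_i$ is the rising factorial and $\gamma\sim\operatorname{Beta}(s,a+b-s+1)$, with $\gamma=0$ if $s=0$. The equality holds because the ratio in the sum is $\mathbb E[(1-\gamma)^i]$.

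The expectation on the right is at most $2^{d-a}$. For $s\le b$, we also have

$$
\mathbb E[\gamma^i]=\frac{(s)_i}{(a+b+1)_i}\le\frac{\binom{a+b}a}{\binom{a+b+i}a}\le\frac{\binom{a+b}a}{\binom{a+i}a}.
$$

The identity $\binom da\binom{d-a}i=\binom d{a+i}\binom{a+i}a$ then gives the second bound

$$
\mathbb E\bigl[(1+\gamma)^{d-a}\bigr]\le\frac1\kappa\sum_i\binom d{a+i}\le\frac{2^d}{\kappa}.
$$

Multiplying the two bounds, the squared norm of $D_eM_e$ on each subspace is at most $\kappa\,4^s\,2^{d-a}\,2^d/\kappa=4^k2^{-a}$. Cauchy–Schwarz and (A.4) give $\sum_B\phi_B^2\le\sum_{a\ge0}4^k2^{-a}=2\cdot4^k$. ∎

### A.5 Proof of Corollaries 1 and 2

For Corollary 1, keep only the patterns with $N_j\ge N_*/m$. Every $T\in\mathcal K$ lies in one of them. The saturated family of this smaller design has $\rho\le2^m\sqrt{m/N_*}$, so Theorem 1 and Proposition 2 give the upper bound. For the lower bound, Proposition 3 with $k=m-1$ gives $V\ge4^m/(16m^2N_*)$, and Theorem 1 applies.

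For Corollary 2, let $r=\lfloor\log L/(2\log(1/\pi))\rfloor$. Consider the event that, for every $r$-set $J\subseteq[m]$ and every $j\notin J$, some covariate lies in $\bigcap_{i\in J}B_i$ but not in $B_j$. It fails with probability at most $L^{r+1}\exp(-(1-\pi)\sqrt L)$, which tends to zero.

On this event no pattern contains another, so $N_*$ is the common sample size $n$. The intersection indexed by an $r$-set $J$ is nonempty, and no other index set $J'$ gives the same intersection. Indeed, $J'$ cannot contain any $j\notin J$. If instead $J'\subsetneq J$, take $j\in J\setminus J'$ and apply the event to an $r$-set that contains $J'$ and avoids $j$.

Hence $\binom Lr$ distinct sets $R$ have $|c_R|=1$ and $N_R=rn$. Proposition 2 gives $nV\ge\binom Lr^2/(rL^2)$, which proves the claim. ∎

### A.6 Proof of Theorem 2

**Part 1.** With $w_{jT}=N_j/N_T$, Minkowski's inequality and (A.4) give

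$$
\sqrt{N_*V}\le\max_{\|z\|\le1}\sum_T|z_T|\le3^k\max_{\|z\|\le1}\sum_E|\hat z_E|.
$$

We use the Boolean Bohnenblust–Hille inequality, which is due to Blei; see Defant, Mastyło, and Pérez (2019, Theorem 1.1). It states that the Fourier coefficients of any function $\{\pm1\}^L\to[-1,1]$ of degree at most $k$ have $\ell_{2k/(k+1)}$ norm bounded by a constant that depends only on $k$. There are at most $(L+1)^k$ coefficients. Hölder's inequality therefore bounds their $\ell_1$ norm by a constant times $(L+1)^{(k-1)/2}$. Theorem 1 completes this part.

**Part 2.** Let $d\ge3$ be the largest integer with $k2^{d^2}\le L$. Put $q=2^d$ and $p=q^d$, so that $p\ge L/(k2^{2d+1})$. Index $kp$ of the covariates by pairs $(g,y)$, with group $g\in[k]$ and $y\in[q]^d$. The remaining covariates equal one in every measure below.

*The moment.* Let $A$ be the $q\times q$ Sylvester–Hadamard matrix. For $a\in[q]^k$, define

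$$
\varepsilon(a)=\prod_{g=1}^{k-1}A(a_g,a_{g+1}).
$$

Since $A\mathbf 1=qe_1$ and $Ae_1=\mathbf 1$, the sum $\sum_a\varepsilon(a)=\mathbf 1^\top A^{k-1}\mathbf 1$ is positive. So at least half of the vectors $a$ have $\varepsilon(a)=1$.

A *transversal* is a set $T=\{(1,y_1),\dots,(k,y_k)\}$. Let $a^i(T)\in[q]^k$ list the $i$th digits of $y_1,\dots,y_k$. Define

$$
h(x)=p^{-(k+1)/2}\sum_{T\text{ transversal}}\ \prod_{i=1}^d\varepsilon(a^i(T))\prod_{l\in T}x_l .
$$

Write $x_g$ for the covariates in group $g$, and let $\tilde A=A^{\otimes d}$. The sum equals $x_1^\top\tilde A\operatorname{diag}(x_2)\tilde A\cdots\operatorname{diag}(x_{k-1})\tilde Ax_k$. Each of the $k-1$ factors $\tilde A$ has operator norm $\sqrt p$, so $|h|\le1$.

*The design.* For every $i\in[d]$ and every $a$ with $\varepsilon(a)=-1$, include the *large* pattern

$$
B_{i,a}=\{(g,y):\text{ the $i$th digit of }y\text{ is }a_g\}.
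$$

There are at most $dq^k$ large patterns. Every $k$-subset of $[L]$ that lies in no large pattern is itself included as a *small* pattern. No pattern contains another, and $N_*=n$. A transversal is a small pattern exactly when $\varepsilon(a^i(T))=1$ for all $i$.

*The perturbation.* For a signed measure $\nu$ on $\{\pm1\}^L$, write $\hat\nu(T)=\int\prod_{l\in T}x_l\,d\nu$ and $\|\nu\|_1=\sum_x|\nu(x)|$. The coefficients with $T\subseteq B$ determine the marginal on $B$. Convolution multiplies coefficients, and $\|\cdot\|_1$ is submultiplicative under it.

Let $\mu$ be the law under which all covariates in group $g$ equal $\sigma_g$, for independent fair signs $\sigma_1,\dots,\sigma_k$. Put $\nu_0=\sigma_1\cdots\sigma_k\,\mu$. Call a set *odd* if it has an odd number of elements in every group. Then $\hat\nu_0(T)=\mathbf 1\{T\text{ is odd}\}$.

Next, draw independent uniform vectors $r_1,\dots,r_{k-1}\in\{\pm1\}^q$. Set $r'_{g+1}=\operatorname{sign}(A^\top r_g)$ coordinatewise, with $\operatorname{sign}0=1$, and set $r_1'=r_k=\mathbf 1$. Let $S$ be a sum of $q$ independent fair signs. By exchangeability,

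$$
\mathbb E[r_g(u)\,r'_{g+1}(u')]=A(u,u')\,\mathbb E|S|/q .
$$

Hölder's inequality and $\mathbb E[S^4]\le3q^2$ give $\mathbb E|S|\ge\sqrt{q/3}$. Thus the signs $\xi_g(u)=r_g(u)r'_g(u)$ satisfy

$$
\mathbb E\prod_{g=1}^k\xi_g(a_g)=\beta\,\varepsilon(a)\quad\text{for all }a,
\qquad\text{where }(3q)^{-(k-1)/2}\le\beta\le1 .
$$

Let $\mu_i$ be the law of the vector whose coordinate $(g,y)$ is $\xi_g$ evaluated at the $i$th digit of $y$. Put $\eta_i=\frac12\delta_{\mathbf 1}+\frac1{2\beta}\mu_i$, where $\delta_{\mathbf 1}$ is the point mass at the all-ones vector. Then $\|\eta_i\|_1\le1/\beta$. If $T$ is odd and, for each $g$, all its elements in group $g$ have $i$th digit $a_g$, then $\hat\eta_i(T)=(1+\varepsilon(a))/2$. Define

$$
\nu=\nu_0-\nu_0*\eta_1*\cdots*\eta_d,
\qquad\text{so that}\qquad
\|\nu\|_1\le\Lambda:=2\,(3^dp)^{(k-1)/2}.
$$

This measure has total mass zero and three further properties.

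1. On a large pattern $B_{i,a}$, it has the same marginal as $\nu_0$, because every odd $T\subseteq B_{i,a}$ has $\hat\eta_i(T)=0$.
2. On a small pattern, its marginal is zero. An odd subset $T$ of the pattern must be the whole pattern and a transversal, and then $\hat\eta_i(T)=1$ for all $i$.
3. It shifts the target. Since $\varepsilon(1+\varepsilon)/2=\mathbf 1\{\varepsilon=1\}$ and $d\ge3$,

$$
\int h\,d\nu=\int h\,d\nu_0-p^{-(k+1)/2}\,|\{a:\varepsilon(a)=1\}|^d
\le1-2^{-d}p^{(k-1)/2}\le-2^{-d-1}p^{(k-1)/2}.
$$

*The hard pair.* Set

$$
P_0=\frac\mu2+\frac{|\nu|}{2\|\nu\|_1},\qquad P_1=P_0+t\nu,\qquad
t=\min\Bigl\{\frac1{2\Lambda},\ \frac1{\sqrt{8dq^kn}}\Bigr\}.
$$

Both are probability measures, and they agree on every small pattern. On a large pattern $j$, we have $|\nu_j|\le\mu_j\le2P_{0,j}$, where $\mu_j$ now denotes the marginal of $\mu$. Hence

$$
H^2(P_{0,j},P_{1,j})\le t^2\sum_x\frac{\nu_j(x)^2}{P_{0,j}(x)}\le2t^2 .
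$$

The total over all units is at most $2dq^knt^2\le1/4$. The gap is at least $2^{-d-1}p^{(k-1)/2}t$, which is at least $e^{-O_k(d)}\min(1,L^{(k-1)/2}/\sqrt n)$. Since $d\le\sqrt{\log_2L}$, the result follows. ∎

### A.7 Proof of Theorem 3

For each pattern $j$, we generate a message $M_j$ in the covariate space.

- Under $\tilde P_0$, draw $X\sim P_0$ and set $M_j=X$ for every $j$.
- Under $\tilde P_1$, draw $X\sim P_1$. Then draw the messages independently, with $M_j$ following the conditional law $P_0(\,\cdot\mid X_{B_j})$. Fix an arbitrary version of this law where it is undefined.

In both cases, share $M_j$ among $B_j$, using independent randomness for each $j$. Let $U_l$ collect the shares given to coordinate $l$, and let $f^j$ decode $M_j$. This proves the first claim.

For $j'\ne j$ we have $B_{j'}\not\subseteq B_j$. The shares of $M_{j'}$ visible under pattern $j$ are therefore uniform noise. Under both laws, $M_j$ given $X_{B_j}$ has distribution $P_0(\,\cdot\mid X_{B_j})$. Thus $(X_{B_j},U_{B_j})$ is generated from $X_{B_j}$ by the same Markov kernel under both laws, and $(\tilde P_0,\tilde P_1)$ is again a hard pair with gap $s$.

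Under $\tilde P_0$, a uniformly valid interval contains $\theta(P_0)$ with probability at least $0.95$. It contains $\theta(P_1)$ with probability at least $0.95-0.5$. It therefore contains both with probability at least $0.4$, and on that event its length is at least $s$. ∎
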